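# Cardinality constrained and multicriteria covering problems with totally unimodular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set covering problem with a totally unimodular 0/1 matrix is solved by linear programming. It becomes $\mathcal{NP}$-hard when at most $p$ columns may be chosen, already for multicuts in directed stars. We prove that the constrained problem is fixed-parameter tractable for every totally unimodular 0/1 matrix. If the matrix has $N$ rows and columns in total and the costs are nonnegative, a cheapest cover with at most $p$ columns can be found deterministically in time $2^{O(p^4\log p)}N^{O(1)}$. The algorithm builds a dynamic program that does not depend on the costs. For any fixed number of criteria, and with the same dependence on $p$, this gives a pseudo-polynomial exact algorithm and an approximation algorithm polynomial in $1/\varepsilon$. Both respect the cardinality bound exactly. We also obtain an extended formulation of size $2^{O(p^4\log p)}N^{O(1)}$ for the dominant of these covers. The proof relies on Seymour's decomposition theorem and on flow-augmentation.

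*Key words:* Set Covering, Multicut, Total Unimodularity, Cardinality Constraint, Multicriteria Optimization, Fixed-Parameter Tractability

## 1 Introduction

In (3), Bentz, Costa, Derhy and Roupin ask whether the easy cases of the minimum multicut problem stay easy when the number of edges is bounded by $p$, or when there are several costs. They single out the instances whose matrix of path constraints is totally unimodular, and note that a cardinality constraint destroys the integrality of the linear program. Their answer depends on the graph: the problem is polynomial in paths, but strongly $\mathcal{NP}$-hard in directed stars. The best one can hope to get from total unimodularity alone is therefore a running time whose exponent does not depend on $p$. We prove that such a running time is always achievable, whether or not the matrix comes from a graph.

Let $A$ be a 0/1 matrix with row set $X$ and column set $Y$, and let $N=|X|+|Y|$. A column $y$ *covers* a row $r$ if $A_{ry}=1$. A *cover* is a set of columns that covers every row. In the problem $R$-CriCoverCard, we are given $A$, an integer $p\ge 2$, nonnegative integer costs $w_1,\dots,w_R$ on the columns and positive integer bounds $B_2,\dots,B_R$. We look for a cover $Z$ that minimizes $w_1(Z)$ subject to $|Z|\le p$ and $w_j(Z)\le B_j$ for $j\ge2$. When the rows are the source-sink paths of a graph and the columns are its edges, the case $R=1$ is the problem MinMultiCutCard of (3).

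The known parameterized results concern graphs. Kratsch et al. (15) solve the multicriteria $s$-$t$ cut problem when the sum of all the bounds is the parameter. Kim et al. (13) introduce directed flow-augmentation and find a cheapest $s$-$t$ cut with at most $p$ arcs in time $2^{O(p^4\log p)}n^{O(1)}$. With one cost, the multicut problem is fixed-parameter tractable in undirected trees (10) and in undirected graphs (14). The result of (14) on directed subset feedback sets also handles directed trees. Seymour's decomposition (18) has been used for other parameterized problems on regular matroids (9). We know of no earlier fixed-parameter algorithm for $R$-CriCoverCard on all totally unimodular 0/1 matrices, even for $R=1$. The hypothesis leaves little room: if $A$ merely consists of two interval matrices side by side, finding a cover with $p$ columns is W[1]-hard (7).

The paper is organized as follows.

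Section 2 describes families of solutions by dynamic programs, which we call schemes, and builds one for simple cuts in which arcs are deleted in bundles. Section 3 treats two covering problems in trees.

Section 4 reduces every totally unimodular 0/1 matrix to these two problems and proves the main result, Theorem 11.

Section 5 derives the algorithms for $R$-CriCoverCard and the extended formulation, and shows that two natural strengthenings are W[1]-hard. Polynomial factors in the encoding length of the costs are omitted throughout.

## 2 Simple cut problems with bundles

**Definition 1** A *scheme* on a finite set $Y$ is an arithmetic circuit whose inputs are $0$, $1$ and variables $x_y$ ($y\in Y$), and whose other gates are sums or products of two earlier gates. Its *monomials* are those of the output polynomial. It *represents* a family $\mathcal F$ of subsets of $Y$ *up to size $p$* if:

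- the set of variables occurring in each monomial belongs to $\mathcal F$;
- for each $Z\in\mathcal F$ with $|Z|\le p$, some monomial divides $x^Z=\prod_{y\in Z}x_y$.

Coefficients play no role, so a solution may be generated several times.

Let $a_1,\dots,a_q$ be integer variables with $1\le a_g\le n_g\le n$. A *monotone constraint* is an inequality $f(a_g)\le f'(a_h)$, where $f$ and $f'$ are nondecreasing. The next lemma eliminates the variables one at a time, as Chan does in computational geometry (5). Related constraints are handled through twin-width in (11).

**Lemma 2** *Suppose that a polynomial $\omega_g(a)$ is available at a gate for each $g$ and each $a\le n_g$. Given a system of monotone constraints, we can compute a polynomial with the same monomials as*
$$\sum_{(a_1,\dots,a_q)\text{ solution}}\ \prod_{g}\omega_g(a_g),$$
*using $2^{O(q\log q)}n^{O(1)}$ additional gates and time.*

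**PROOF.** A constraint on a single variable is enforced by replacing some $\omega_g(a)$ by $0$. For $g\ne h$, the constraints $f(a_g)\le f'(a_h)$ merge into one. It can be written as $a_h\ge\varphi(a_g)$, or as $a_g\le\psi(a_h)$, with $\varphi$ and $\psi$ nondecreasing.

The case $q=1$ is a sum. For $q\geq 2$, the constraints on $a_q$ say that it lies in $[\ell,u]$, where
$$\ell=\max_{g<q}\ell_g(a_g),\qquad u=\min_{g<q}u_g(a_g),$$
with nondecreasing functions $\ell_g\ge1$ and $u_g\le n_q$.

We branch over indices $g,h<q$ and an integer $j$ with $1\le 2^j\le n_q$. In each branch we remove $a_q$ and impose
$$\ell_{g'}(a_{g'})\le \ell_g(a_g),\qquad u_h(a_h)\le u_{g'}(a_{g'})\qquad(g'<q),$$
$$\ell_g(a_g)+2^j-1\le u_h(a_h).$$
These constraints are monotone. They imply that $\ell=\ell_g(a_g)$, that $u=u_h(a_h)$, and that $[\ell,u]$ has at least $2^j$ elements.

We then branch into two cases. In the first, $\omega_g(a_g)$ is multiplied by the sum of $\omega_q$ over the $2^j$ values starting at $\ell_g(a_g)$. In the second, $\omega_h(a_h)$ is multiplied by the sum over the $2^j$ values ending at $u_h(a_h)$. Values outside the domain contribute $0$. We recurse in every branch and add the results.

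Both windows lie in $[\ell,u]$, so only solutions are generated. When $2^j\le u-\ell+1<2^{j+1}$, the two windows cover $[\ell,u]$, so every solution is generated. The recursion has at most $(2q^2(1+\log_2 n))^q\le 2^{O(q\log q)}n$ leaves. □

Now let $H$ be a digraph with two vertices $s$ and $t$. Some arcs are grouped into disjoint *bundles*, and the other arcs are undeletable. An *$s$-$t$ cut* is a set of bundle arcs whose removal destroys all paths from $s$ to $t$. We write $H+H^*$ for $H$ with a set $H^*$ of new undeletable arcs.

**Theorem 3 (Kim, Kratsch, Pilipczuk and Wahlström (13, Theorem 1.2))** *Given $H$ of size $n$ and an integer $k$, one can compute in time $2^{O(k^4\log k)}n^{O(1)}$ a list of sets $H^*$ with the following property. Every inclusionwise minimal $s$-$t$ cut of $H$ with at most $k$ arcs is a minimum cardinality $s$-$t$ cut of $H+H^*$ for some $H^*$ in the list.*

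A *link* from an arc $e$ to an arc $e'$ is a path of undeletable arcs, possibly trivial, from an end of $e$ to an end of $e'$. The bundles are *linked* if any two arcs of the same bundle have a link in at least one direction. This notion, and the idea of ordering the bundles that we use below, come from (13).

**Proposition 4** *Suppose that the bundles are linked and have at most $d$ arcs each. In time $2^{O(k^4\log k)}d^{O(k)}n^{O(1)}$ we can build a scheme on the set of bundles such that:*

1. *deleting the bundles that occur in any monomial separates $s$ from $t$;*
2. *for each $s$-$t$ cut $Z$ with at most $k$ arcs, some monomial divides the product of the bundles meeting $Z$.*

**PROOF.** If $H$ has no $s$-$t$ path, we output $1$. Otherwise we add up the schemes obtained from all the choices described below. To prove (2), we follow a cut $Z$, which we may assume minimal.

Choose $H^*$ from Theorem 3. Give capacity one to the bundle arcs and infinite capacity to the others. Let $P_1,\dots,P_\lambda$ be the paths of a maximum flow in $H+H^*$, and discard $H^*$ if $\lambda>k$.

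For a suitable $H^*$, the cut $Z$ is minimum. Let $S$ be the set of vertices reachable from $s$ in $H+H^*-Z$. Each $P_i$ contains exactly one arc $z_i$ of $Z$. The vertices of $P_i$ before $z_i$ are in $S$, and those after it are not.

Next, choose a partition of $\{1,\dots,\lambda\}$ into groups, and choose a direction $i\to j$ or $j\to i$ for each pair in a group. For $Z$, the right choice puts $i$ and $j$ together when $z_i$ and $z_j$ are in the same bundle, and follows the direction of a link between them.

A *candidate* for a group $I$ is a tuple $(e_i)_{i\in I}$ of arcs of one bundle such that $e_i$ lies on $P_i$, and such that there is a link from $e_i$ to $e_j$ whenever $i\to j$. There are at most $d^kn$ candidates.

A candidate $(e_i)$ *beats* a candidate $(e'_i)$ if, for some $i\to j$, the arc $e_i$ is strictly before $e'_i$ on $P_i$ and $e_j$ is strictly after $e'_j$ on $P_j$. The candidate $(z_i)_{i\in I}$ is not beaten. Otherwise both ends of $e_i$ would be in $S$, both ends of $e_j$ would be outside $S$, and their link would leave $S$.

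We delete all beaten candidates. Two remaining candidates never appear in opposite orders on two paths, so the remaining candidates of a group are totally ordered coordinatewise. We number them in this order and let $a_I$ be the number of the selected one.

A choice of all the $a_I$ selects one arc $e_i$ on each $P_i$. Let $H'$ be $H+H^*$ without the bundle arcs of $P_1,\dots,P_\lambda$. For all $i,j$, we require that

> no vertex of $P_j$ after $e_j$ is reachable in $H'$ from a vertex of $P_i$ before $e_i$.

This requirement becomes stronger when $e_i$ moves forward and weaker when $e_j$ does. It is therefore a monotone constraint if $i$ and $j$ are in different groups. Otherwise it just excludes some values of one variable. The arcs $z_i$ satisfy it, since no arc of $H'$ leaves $S$.

Conversely, suppose that all the requirements hold. Let $S'$ be the set of vertices reachable in $H'$ from the parts of the paths before the selected arcs. Then $s\in S'$ and $t\notin S'$. An arc leaving $S'$ is a bundle arc of some $P_j$. Its tail is not after $e_j$ and its head is not before $e_j$, so it is $e_j$. Hence the selected arcs form a cut.

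We apply Lemma 2, attaching to each candidate the variable of its bundle. Properties (1) and (2) follow. For each $H^*$ there are $2^{O(k^2)}$ choices of groups and directions, which gives the running time. □

## 3 Two covering problems in trees

### 3.1 Covering a tree by subtrees

**Proposition 5** *Let $T$ be a tree with a list of subtrees, each a union of at most three paths, and let $n$ be the size of this input. The sets of listed subtrees that cover all the edges of $T$ can be represented up to size $p$ in time $2^{O(p)}n^{O(1)}$.*

**PROOF.** We may assume that $T$ and all the listed subtrees have at least one edge. Root $T$, and let $L$ be the set of edges whose lower end has no child. A path contains at most two edges of $L$. So if $|L|>6p$, we output $0$.

Add a new edge above the root, and let $c_0$ be the subtree formed by this edge. We use a recurrence in the style of Dreyfus and Wagner (8). For each subtree $c$, including $c_0$, and each nonempty $\Lambda\subseteq L$, let $g(c,\Lambda)$ be the sum of the following terms:

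- $1$, if $\Lambda$ is a single edge and this edge lies in $c$;
- $g(c,\Lambda_1)\,g(c,\Lambda_2)$, for each partition of $\Lambda$ into two nonempty sets;
- $x_{c'}\,g(c',\Lambda)$, for each listed $c'$ such that $c$ contains the edge just above the top vertex of $c'$.

Each term has a smaller set $\Lambda$ or a lower top vertex, so the recurrence is well founded. We output $g(c_0,L)$.

By induction, $c$ and the subtrees in any monomial of $g(c,\Lambda)$ together cover the paths from the top of $c$ down to the edges of $\Lambda$. So every monomial of $g(c_0,L)$ gives a cover.

Conversely, let $O$ be a cover. Give each $c'\in O$ a parent in $O\cup\{c_0\}$ that contains the edge above its top vertex. This defines an arborescence rooted at $c_0$. Assign each edge of $L$ to a member of $O$ containing it, and let $\Lambda_c$ be the set of edges assigned to $c$ or to its descendants. By induction from the leaves, if $\Lambda_c\ne\emptyset$ then some monomial of $g(c,\Lambda_c)$ divides the product of the proper descendants of $c$. For $c=c_0$, this monomial divides $x^O$. □

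### 3.2 Multicuts in directed trees

Let $T$ be a directed tree with a list of nonempty directed paths. We call the arcs and the listed paths *items*. We are also given disjoint *packets* of at most three items each, such that any two items of a packet have a common end. Choosing a packet *waives* its items. A set of packets is *feasible* if every listed path is waived or contains a waived arc.

**Proposition 6** *For an input of size $n$, the feasible sets of packets can be represented up to size $p$ in time $2^{O(p^4\log p)}n^{O(1)}$.*

**PROOF.** Consider functions $\pi:V(T)\to\{0,\dots,3p\}$. An arc $(u,v)$ imposes $\pi(u)\ge\pi(v)$, and a listed path from $u$ to $v$ imposes $\pi(v)\ge\pi(u)+1$. If some $\pi$ satisfies the constraints of all the items that are not waived, then the set of packets is feasible. Indeed, $\pi$ increases along some arc of each path that is not waived, and this arc must be waived.

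We encode $\pi$ by the standard layered digraph (12). The vertices of $H$ are $s$, $t$ and the pairs $(v,h)$ with $0\le h\le 3p+1$. Its undeletable arcs include
$$s\to(v,0),\qquad (v,3p+1)\to t,\qquad (v,h+1)\to(v,h).$$
The vertex sets that contain $s$, avoid $t$ and are left by none of these arcs are exactly the sets
$$S_\pi=\{s\}\cup\{(v,h):h\le\pi(v)\}.$$

A constraint $\pi(b)\ge\pi(a)+\delta$, with $\delta\in\{0,1\}$, gives the arcs $(a,h)\to(b,h+\delta)$ for $0\le h\le3p$. It holds if and only if none of these arcs leaves $S_\pi$. The arcs given by the items of a packet form a bundle, and all other arcs are undeletable.

Any two arcs of a bundle have ends $(v,h)$ and $(v,h')$ for some common $v$, so the bundles are linked. Each has $O(p)$ arcs. We apply Proposition 4 with $k=3p$.

If deleting some bundles separates $s$ from $t$, the vertices still reachable from $s$ form a set $S_\pi$. So the corresponding packets are feasible.

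Conversely, take a feasible set of at most $p$ packets. Define $\pi$, with minimum value $0$, by $\pi(v)-\pi(u)=1$ on the waived arcs $(u,v)$ and $\pi(v)=\pi(u)$ on the others. Its values are at most $3p$. Only the constraints of waived items can be violated, and each by at most one. So at most $3p$ arcs leave $S_\pi$, and they all belong to the chosen bundles. Property (2) of Proposition 4 gives the required monomial. □

## 4 Covering with a totally unimodular matrix

### 4.1 A decomposition of the matrix

In this subsection, linear algebra is over the two-element field $\mathbb F_2$. Let $M$ be a 0/1 matrix. Suppose that the set of all its rows and columns is partitioned into *parts* $E_1,\dots,E_m$, some of which may be empty.

**Definition 7** A *tree model* of $M$ consists of a tree $T$, an edge $e_r$ for some of the rows $r$, and a possibly empty path $P_y$ for each column $y$, such that:

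- **(T1)** Every edge is $e_r$ for at least one row, and all such rows lie in the same part. We say that the edge *belongs* to this part. The path $P_y$ uses no edge belonging to the part of $y$.
- **(T2)** If $r$ and $y$ are in different parts, then $M_{ry}=1$ if and only if $e_r$ is defined and lies on $P_y$.
- **(T3)** Call *pieces* of a part its edges and the distinct nonempty paths of its columns. A part has at most three pieces, and any two of them have a common end. If it has both an edge and a path, it has no other piece.

Let $C(M)$ be the space of vectors $x$, indexed by the rows and columns, that satisfy $x_r=\sum_yM_{ry}x_y$ for every row $r$. We identify sets with their incidence vectors. A *presentation* of $C(M)$ consists of:

- a set $V$, and subsets $W_i\subseteq V$ with $|W_i|\le3$;
- subspaces $L_i$ of pairs $(x_i,\beta_i)$, where $x_i\in\mathbb F_2^{E_i}$ and $\beta_i$ is an even subset of $W_i$.

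We require that $(x_1,\dots,x_m)\in C(M)$ if and only if there exist $\beta_i$ with $(x_i,\beta_i)\in L_i$ for all $i$ and $\sum_i\beta_i=0$.

**Lemma 8** *From a presentation of $C(M)$, we can compute a tree model of $M$ in polynomial time.*

**PROOF.** If some $L_i$ contains $(0,\{u,v\})$, we identify $u$ and $v$. This does not change the space described, since an error $\{u,v\}$ in $\sum\beta_i$ can be corrected inside $L_i$. After repeating this, we have $\beta_i=\partial_i(x_i)$ for a linear map $\partial_i$ defined on a subspace of $\mathbb F_2^{E_i}$.

Let $K_i$ be the image under $\partial_i$ of the vectors of this subspace that are supported on rows. No nonzero vector of $C(M)$ is supported on rows. So $\partial_i$ is injective on these vectors, and the sum of the $K_i$ is direct.

We define a graph $F_i$ according to $\dim K_i$:

- in dimension $0$, it has no edge;
- in dimension $1$, it is the edge joining the nonzero pair of $K_i$;
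- in dimension $2$, it is a star joining a new vertex to the three vertices of $W_i$.

The *boundary* of an edge set is its set of odd-degree vertices. Each $\beta\in K_i$ is the boundary of a unique subset $F_i(\beta)$ of $F_i$. Since the sum of the $K_i$ is direct, $F=\bigcup F_i$ is a forest.

For a row $r\in E_i$, the $r$-coordinate of the row-supported preimage of $\beta\in K_i$ is a linear form in $\beta$. If this form is nonzero, it is the indicator of $e\in F_i(\beta)$ for a unique edge $e$ of $F_i$. We then set $e_r=e$.

For a column $y\in E_i$, let $x\in C(M)$ be the vector whose only nonzero column coordinate is $y$, so that $x_r=M_{ry}$. For $j\ne i$ we have $\partial_j(x_j)\in K_j$. Put
$$P_y=\bigcup_{j\ne i}F_j(\partial_j(x_j)).$$
Its boundary is $\partial_i(x_i)$. As $F$ is a forest, $P_y$ is empty or is a path between two vertices of $W_i$, and it avoids $F_i$. Property (T2) holds by construction.

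We now check (T3). If $F_i$ is a star, all the paths of the part are empty. If $F_i$ is an edge $uv$, a nonempty path of the part joins the third vertex of $W_i$ to $u$ or to $v$, and only one such path can avoid $uv$. If $F_i$ has no edge, the paths join pairs of $W_i$.

Finally, we contract the edges that are not of the form $e_r$ and glue the components together at one vertex. This preserves (T2) and (T3), and gives (T1). □

We use Seymour's theorem (18) in the following form. For a subspace $U$, write $U^*=U\setminus\{0\}$. Call a set of nonzero binary vectors regular, graphic or cographic if its matroid is. A *split* of such a set $Q$ is a pair $Q',Q''$ satisfying
$$Q\subseteq Q'\cup Q''\subseteq\langle Q\rangle,\qquad \langle Q'\rangle\cap\langle Q''\rangle=U,\qquad\dim U\le2,\qquad U^*\subseteq Q'\cap Q''.$$

A regular set $Q$ with more than ten vectors that is neither graphic nor cographic is a 1-, 2- or 3-sum. It therefore has a split into regular sets with
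$$|Q'|<|Q|,\qquad |Q''|<|Q|,\qquad |Q'|+|Q''|\le|Q|+6.\tag{a}$$
Such a split, or a graph representing $Q$ in the graphic and cographic cases, can be found in polynomial time (17; 19). Similar decomposition trees appear in (2; 6). We give the construction because we need a matrix version of it.

**Proposition 9** *Let $A$ be a totally unimodular 0/1 matrix without zero columns. We can compute in polynomial time a tree $\mathcal T$, having the rows and columns of $A$ among its leaves, such that:*

1. *for each edge of $\mathcal T$, the submatrix formed by the rows on either side and the columns on the other side has rank at most two over $\mathbb F_2$;*
2. *each node either has degree at most $26$, or comes with a tree model of $A$ or of $A^{\mathsf T}$ for the partition defined by its branches.*

**PROOF.** Let $v_e$, for $e\in X\cup Y$, be the columns of $[I\,|\,A]$. They form a regular set. We maintain a tree in which each node $\nu$ carries a regular set $Q_\nu$. Each edge carries a *label* $U$, a subspace of dimension at most two, such that:

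- $U^*$ is contained in the sets at both ends of the edge;
- the spans of all the vectors on the two sides of the edge intersect exactly in $U$.

Initially the tree is a star. Its center carries all the $v_e$, and each $e$ has a leaf carrying $v_e$, attached with the label $\langle v_e\rangle$.

At a node $\nu$, let $U_i$ be the labels and $V_i$ the spans of the branches. The second invariant gives
$$u\in\langle Q_\nu\rangle,\quad u_i\in V_i,\quad u+\textstyle\sum_iu_i=0\quad\Longrightarrow\quad u_i\in U_i\ \text{ for all } i.\tag{b}$$

*Splitting a node.* Given a split of $Q_\nu$ into regular sets, we replace $\nu$ by two adjacent nodes carrying $Q'$ and $Q''$, joined by an edge labelled $U$.

Each $U_i^*$ is contained in $Q'$ or in $Q''$. This is clear if $\dim U_i\le1$. Otherwise two of its three vectors lie in the same set, say $Q'$. Their sum is in $\langle Q'\rangle$, so if it lies in $Q''$ then it lies in $U^*\subseteq Q'$. We attach each branch to a node whose set contains $U_i^*$.

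The spans on the two sides of the old edges are unchanged. For the new edge, consider a vector lying in the spans of both sides. By (b), the contributions of the branches lie in their labels, so the vector is in $\langle Q'\rangle\cap\langle Q''\rangle=U$. The invariants are thus preserved.

*Constructing the tree.* As long as possible, we split a node that is not graphic and has more than ten vectors, as follows.

If it is not cographic, we use Seymour's theorem. If it is cographic, let $G$ be a connected graph that represents it. Each label of dimension two corresponds to a minimal cut of $G$ with three edges. If both shores of such a cut contain an edge, we split the node, taking for $Q'$ and $Q''$ the edges of one shore together with the cut. Contracting the cut in the cographic matroid separates the two shores, so this is a split. It satisfies (a). If there is no such cut, we leave the node as it is.

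By (a), each step decreases $\sum_\nu\max(|Q_\nu|-6,0)^2$. So there are $O(N^2)$ steps.

Finally, if a label $U$ is repeated at a node $\nu$ that is not graphic, we use the split $(U^*,Q_\nu)$ and move all the branches labelled $U$ to the new node, which is graphic. Every node is now of one of three kinds:

- graphic;
- with at most ten vectors and distinct labels, hence of degree at most $1+10+15=26$;
- cographic with distinct labels, where each label $U_i$ of dimension two consists of the three edges at a vertex $b_i$ of degree three in $G$.

*Proof of (1).* Consider an edge with label $U$, and a column $y$ on one side of it. In the relation $v_y=\sum_rA_{ry}v_r$, the terms coming from the rows on the other side add up to a vector of $U$. This bounds the rank by two.

*Proof of (2).* Let $E_i$ be the set of rows and columns in the $i$-th branch at $\nu$. By Lemma 8, it suffices to find a presentation of $C(A)$ or of $C(A^{\mathsf T})$.

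Suppose that $Q_\nu$ is graphic. There is then an injective linear map $\partial$ on $\langle Q_\nu\rangle$ sending each vector of $Q_\nu$ to the pair of ends of its edge. It sends $U_i$ to the even subsets of a set $W_i$ of at most three vertices. Put $\sigma(x_i)=\sum_{e\in E_i}x_ev_e$. We have $x\in C(A)$ if and only if $\sum_i\sigma(x_i)=0$, and in that case $\sigma(x_i)\in U_i$ by (b). So the spaces
$$L_i=\{(x_i,\partial\sigma(x_i)):\sigma(x_i)\in U_i\}$$
form a presentation of $C(A)$.

Suppose now that $\nu$ is of the third kind. The space $C(A^{\mathsf T})$ consists of the vectors $(f(v_e))_e$, where $f$ is a linear form. By (b), forms $f_i$ on the spaces $V_i$ have a common extension if and only if their restrictions to the $U_i$ have a common extension to $\langle Q_\nu\rangle$. The supports in $Q_\nu$ of the forms on $\langle Q_\nu\rangle$ are exactly the edge sets of $G$ with empty boundary.

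Replace each edge $e$ of $G$ by a path having one edge $e_i$ for each $i$ with $e\in U_i^*$. If there is no such $i$, contract $e$. When $\dim U_i=2$, place $e_i$ next to $b_i$. This is possible because the vertices $b_i$ are distinct.

Let $\partial(f_i)$ be the boundary of $\{e_i:e\in U_i^*,\ f_i(e)=1\}$. When $\dim U_i=2$, this edge set has zero or two edges, so its boundary avoids $b_i$. In all cases, $\partial(f_i)$ is an even subset of a fixed set $W_i$ of at most three vertices.

The equation $\sum_i\partial(f_i)=0$ says that each subdivided edge is taken entirely or not at all, and that the edges taken extend, using contracted edges, to a set with empty boundary in $G$. So it holds exactly when the $f_i$ have a common extension. Hence the pairs $((f_i(v_e))_{e\in E_i},\partial(f_i))$ form a presentation of $C(A^{\mathsf T})$. □

In a tree model of $A^{\mathsf T}$, the columns of $A$ give edges $e_y$ and its rows give paths $P_r$.

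**Lemma 10** *If $A$ is totally unimodular, the tree of a model of $A^{\mathsf T}$ can be oriented in polynomial time so that every $P_r$ is a directed path.*

**PROOF.** Choose one column for each edge and, in each part, one row for each distinct nonempty path. Let $A'$ be the resulting submatrix of $A$.

If a chosen row $r$ and a chosen column $y$ lie in the same part, then $P_r$ and $e_y$ are its only pieces. They have a common end, and $P_r$ avoids $e_y$. If $A_{ry}=1$, we extend the path by $e_y$. By (T2), $A'$ is the incidence matrix of the resulting paths with the edges of $T$.

Orient $T$ and these paths arbitrarily. Their signed incidence matrix is a network matrix, so it is totally unimodular, and it has the same support as $A'$. By Camion's theorem (see (19)), two totally unimodular matrices with the same support differ by multiplying rows and columns by $-1$. The signs are found by propagation along the nonzero entries. After reversing the corresponding edges and paths, all the paths are directed, and so are their subpaths $P_r$. □

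### 4.2 The dynamic program

**Theorem 11** *Let $A$ be a totally unimodular 0/1 matrix with $N$ rows and columns in total, and let $p\ge2$. A scheme that represents the covers of $A$ up to size $p$ can be built deterministically in time $2^{O(p^4\log p)}N^{O(1)}$.*

**PROOF.** Delete the zero columns, and root the tree of Proposition 9 at a node that is neither a row nor a column. Let $X_\nu$ and $Y_\nu$ be the sets of rows and columns below a node $\nu$.

*States.* Two rows of $X_\nu$ are in the same *class* of $\nu$ if they agree on $Y\setminus Y_\nu$. By Proposition 9(1), there are at most four classes. Similarly, the columns of $Y_\nu$ have at most three distinct nonzero restrictions to $X\setminus X_\nu$. So, as $J$ ranges over the subsets of $Y_\nu$, the set of rows outside $X_\nu$ covered by $J$ takes at most eight values.

A *state* of $\nu$ is the union of some classes and of one of these sets. There are at most $128$ states. For each state $D$, we build a scheme $\Gamma(\nu,D)$ that represents, up to size $p$, the subsets of $Y_\nu$ covering $D$. We proceed from the leaves upwards, and each scheme reuses the gates of the earlier ones. At the root, $X$ is a state, and its scheme is the one we want.

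We put $\Gamma(\nu,\emptyset)=1$. For a nonempty state $D$, we put $\Gamma(\nu,D)=x_y$ if $\nu$ is a column $y$, and $\Gamma(\nu,D)=0$ if $\nu$ is a row.

*Combining the children.* Let $\nu$ be any other node and let $D$ be a state of $\nu$. An *option* is a pair $(i,D_i)$, where $i$ is a child of $\nu$ and $D_i$ is a state of $i$. It covers the rows of $D_i$. We shall build an auxiliary scheme on the set of options such that:

- **(O1)** the options of each monomial cover $D$;
- **(O2)** if a set $O$ of at most $p$ options of distinct children covers $D$, then some monomial divides $x^O$.

We then obtain $\Gamma(\nu,D)$ by substituting $\Gamma(i,D_i)$ for the variable of each option $(i,D_i)$. By (O1) and induction, the columns of every monomial cover $D$.

For the converse, let $Z\subseteq Y_\nu$ cover $D$, with $|Z|\le p$, and put $Z_i=Z\cap Y_i$. For each nonempty $Z_i$, let $D_i$ consist of the classes of $i$ entirely covered by $Z_i$ and of the rows outside $X_i$ covered by $Z_i$. We claim that these options cover $D$.

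Let $r\in D$. If $r$ is covered by some $Z_j$ with $r\notin X_j$, then $r\in D_j$. Otherwise $r\in X_i$ for some $i$, and $Z\setminus Z_i$ does not cover $r$. It then covers no row of the class of $r$ at $i$. This class is contained in the class of $r$ at $\nu$, hence in $D$. So $Z_i$ covers the whole class, and $r\in D_i$. This proves the claim.

By (O2) and induction, some monomial of $\Gamma(\nu,D)$ divides $\prod_ix^{Z_i}=x^Z$. It remains to build the auxiliary scheme.

*Nodes of small degree.* If $\nu$ has degree at most $26$, we enumerate all sets with at most one option per child. In the other cases we have a tree model. Its parts are the sets $X_i\cup Y_i$ and the set of rows and columns not below $\nu$.

*Forced children.* Call a child $i$ *forced* if some row of $D\cap X_i$ is zero outside $Y_i$. Only options of $i$ can cover this row. If more than $p$ children are forced, we output $0$.

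Otherwise we sum over the at most $128^p$ ways of choosing, for each forced child, one option that covers all such rows of that child. For each choice, let $D'$ be the set of rows of $D$ that remain uncovered. We multiply the variables of the chosen options by a scheme satisfying (O1) and (O2) for $D'$, which we construct below. The sum satisfies (O1) and (O2) for $D$.

Every row of $D'$ has a $1$ in a column of another part. For the rows of $X_\nu$, this follows from the choice just made. For the other rows, it follows from the definition of a state.

For each option $(i,D_i)$, fix a set $J\subseteq Y_i$ that covers, outside $X_i$, exactly the rows of $D_i\setminus X_i$.

*Case 1: a tree model of $A$.* By (T2), each $r\in D'$ has an edge $e_r$. With the option $(i,D_i)$ we associate the union of the paths $P_y$ for $y\in J$ and of the edges $e_r$ that are defined for $r\in D_i\cap X_i$. By (T3), this is a subtree and a union of at most three paths.

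The option covers a row $r\in D'$ if and only if its subtree contains $e_r$. For $r\notin X_i$, this is (T2). For $r\in X_i$, the paths $P_y$ avoid $e_r$ by (T1), and rows with the same edge are in the same class by (T2). We contract the edges that are not $e_r$ for any $r\in D'$, and apply Proposition 5.

*Case 2: a tree model of $A^{\mathsf T}$.* We orient the tree by Lemma 10. By (T2), each $r\in D'$ has a nonempty path $P_r$. For each part, we list the distinct paths of its rows in $D'$.

With the option $(i,D_i)$ we associate the packet formed by the arcs $e_y$ that are defined for $y\in J$ and by the listed paths of the rows of $D'\cap D_i\cap X_i$. By (T3), it has at most three items, and any two of them have a common end. Rows of $X_i$ with the same path are in the same class. So, by (T1) and (T2), a set of options covers $D'$ if and only if the corresponding set of packets is feasible.

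Packets of different children are disjoint, but two packets of the same child need not be. We therefore compute a family of $2^{O(p)}\log N$ maps, each selecting one option per child, such that every choice of options for at most $p$ children extends to one of these maps (13, Theorem 2.3). We apply Proposition 6 to the packets selected by each map and add the results. This gives (O1) and (O2).

There are $O(N^2)$ pairs $(\nu,D)$, and each takes time $2^{O(p^4\log p)}N^{O(1)}$. □

## 5 Complexity results for the multicriteria problems

**Corollary 12** *For a totally unimodular 0/1 matrix and fixed $R$, the problem $R$-CriCoverCard can be solved in time*
$$2^{O(p^4\log p)}N^{O(1)}\prod_{j\ge2}(B_j+1)^2.$$
*In particular, for $R=1$ it is fixed-parameter tractable in $p$, with costs given in binary.*

*Moreover, let $0<\varepsilon\le1$ and suppose that the instance is feasible, with optimum $w^*$. In time $2^{O(p^4\log p)}N^{O(1)}(p/\varepsilon)^{O(R)}$ we can find a cover $Z$ with $|Z|\le p$, $w_1(Z)\le w^*$ and $w_j(Z)\le(1+\varepsilon)B_j$ for all $j\ge2$.*

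**PROOF.** Define the costs of a monomial by counting its variables with multiplicity. At each gate of the scheme of Theorem 11, we keep a table. For each degree at most $p$ and each value of $(w_2,\dots,w_R)$ within the bounds, it stores a monomial that minimizes $w_1$. A sum gate takes entrywise minima, and a product gate combines all pairs of entries.

The variables of an output monomial form a cover that is no larger and no more expensive than the monomial. Conversely, for an optimal cover $Z$, some monomial divides $x^Z$. So the best entry at the output is optimal.

For the second statement, replace $w_j$ by $\lfloor pw_j/(\varepsilon B_j)\rfloor$ and $B_j$ by $\lfloor p/\varepsilon\rfloor$ for $j\ge2$. Feasible covers remain feasible. A cover with at most $p$ columns that meets the new bounds satisfies
$$w_j(Z)\le\frac{\varepsilon B_j}{p}\Bigl(\frac p\varepsilon+p\Bigr)=(1+\varepsilon)B_j.\qquad□$$

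**Corollary 13** *Corollary 12 applies to every multicut instance, directed or not, whose incidence matrix of source-sink paths and edges is totally unimodular. Only the graph and the pairs need to be given, and $N$ may be replaced by their size.*

**PROOF.** By Heller's theorem (see (17)), a totally unimodular matrix with $m$ columns has at most $m^2+m+1$ distinct rows. Simple paths can be listed with polynomial delay, so the matrix can be written down in polynomial time. □

An example in (3) shows that adding the inequality $\sum_yz_y\le p$ to the natural linear program creates a gap. The gap can be closed with additional variables. The *dominant* of a family of sets is the convex hull of their incidence vectors plus the nonnegative orthant.

**Corollary 14** *For a totally unimodular 0/1 matrix, the dominant of the covers with at most $p$ columns is the projection of a polyhedron with $2^{O(p^4\log p)}N^{O(1)}$ variables and constraints.*

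**PROOF.** We use the usual passage from dynamic programs to polyhedra (16), and assume that such a cover exists. Split each gate according to degree, so that only the monomials of degree at most $p$ are kept. Remove the gates that compute $0$ or do not lead to the output. The exponent vectors of the remaining monomials have the required dominant.

Give each gate and each wire a nonnegative value, subject to the following constraints. The output has value $1$, and every other gate has the total value of its outgoing wires. The incoming wires of a sum gate add up to its value. Each incoming wire of a product gate equals its value. Finally, $z_y$ is at least the total value of the inputs $x_y$.

Each monomial gives a solution, by counting the uses of the gates and wires in its expansion. Conversely, given a solution, expand the output at random. At each visit to a sum gate, choose an incoming wire with probability proportional to its value. By induction from the output, the expected number of visits to each gate is its value. So $z$ dominates a convex combination of exponent vectors. □

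The next proposition shows that the pseudo-polynomial factor in Corollary 12 is needed unless FPT = W[1]. So is the assumption that every column counts towards $p$.

**Proposition 15** *The following problems are W[1]-hard with parameter $p$:*

1. *deciding whether a path has a multicut with at most $p$ edges that meets two cost bounds, when the costs are given in binary;*
2. *finding a cheapest multicut in a directed star with costs in $\{0,1\}$, when only the arcs entering the center count towards $p$.*

**PROOF.** For (1), we adapt the idea of the reductions from Partition in (3). It is W[1]-hard to decide whether one can pick a number from each of $p$ lists so that the sum is a given $\tau$ (1). We may assume that all the numbers lie strictly between $0$ and some $M$. Concatenate $p$ subpaths, each joining a source to its sink. Each number $a$ of the $i$-th list gives an edge of the $i$-th subpath, with costs $(a,M-a)$. A multicut with at most $p$ edges has exactly one edge in each subpath. It meets the bounds $\tau$ and $pM-\tau$ if and only if the chosen numbers add up to $\tau$.

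For (2), take a graph with $m$ edges. Create an entering arc of cost $0$ for each vertex, a leaving arc of cost $1$ for each edge, and a source-sink pair for each incidence. A multicut with at most $p$ entering arcs and cost at most $m-\binom p2$ exists if and only if the graph has a clique of size $p$. □

Finally, if every row must be covered exactly once, total unimodularity can be replaced by integrality. This includes all balanced matrices (17).

**Proposition 16** *Let $A$ be a 0/1 matrix without zero columns such that $\{z\ge0:Az=\mathbf 1\}$ is integral. A cheapest exact cover with at most $p$ columns can be found with probability at least $1/2$ in time $(p+1)^pN^{O(1)}$.*

**PROOF.** Let $Z$ be optimal and let $k=|Z|$. Give the rows independent uniform labels modulo $p+1$. Keep only the columns whose rows have label sum $1$. The columns of $Z$ have disjoint nonempty supports, so they are all kept with probability $(p+1)^{-k}$.

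In that event, the cardinality of every exact cover by kept columns is congruent to the sum of all the labels, and hence to $k$. Since $k\le p$, this cardinality is at least $k$. These covers are the vertices of a face of the polytope. Minimizing first the cardinality and then the cost over this face gives an optimal solution. We repeat the experiment $(p+1)^p$ times and keep the best cover with at most $p$ columns. □

## 6 Conclusion

Total unimodularity does not keep a covering problem polynomial under a cardinality constraint, but it always makes it fixed-parameter tractable. For a fixed number of criteria, the problem then has a pseudo-polynomial algorithm and an approximation scheme, both fixed-parameter in $p$. This answers, in the parameterized sense, the question raised in (3) for multicut instances with a totally unimodular matrix.

Theorem 11 requires a 0/1 matrix and right-hand sides equal to one. We do not know whether it extends to arbitrary demands or to matrices with entries $-1$. It is also open whether it holds for balanced or ideal matrices, for which Proposition 16 treats only exact covers with one cost.
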